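\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Nb}{\overline{\mathbb{N}}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Enab}{Enab}
\DeclareMathOperator{\act}{act}
\DeclareMathOperator{\dl}{dl}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Safety and Reachability via Approximate Bisimulation]
{Safety and Reachability via Approximate Bisimulation:\\ One Proof for Both}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit Girard's theorems on static controllers obtained from an $\eps$-approximately bisimilar abstraction. These theorems establish that the controllers are correct. They also bound the maximal safety controller and, for non-blocking systems, the time-optimal value function from both sides, up to a change of $2\eps$ in the specification. We give a short, self-contained proof under the original assumptions. Each action is labeled with a deadline, possibly infinite. The resulting certificates are closed under union and pass through the bisimulation relation, which gives one chain of four inclusions. Forgetting the deadlines in this chain gives the safety bounds. Taking the least deadline gives the reachability bounds. The existence of maximal and time-optimal controllers is proved along the way.
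\end{abstract}

\maketitle

\section{Introduction}

A common way to control a continuous or hybrid system is to solve the control problem on a discrete abstraction and to carry the solution back. Approximate bisimulation~\cite{GP07} supports this method: related states match each other's transitions, and their outputs differ by at most a precision $\eps$. Abstractions of this kind are available for incrementally stable nonlinear and switched systems~\cite{PGT08,GPT10}. Girard~\cite{Gir12} showed how to turn their safety and reachability controllers into static controllers for the original system. His main results compare these controllers with the best possible ones. An optimal controller of the abstraction, designed for the specification contracted by $\eps$, gives a correct controller that is at least as good as the optimum of the original system for the specification contracted by $2\eps$. Expanding the specification gives a bound from the other side. For safety, controllers are compared by permissiveness. For reachability, the systems are assumed non-blocking and controllers are compared by entry time.

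This paper gives a simpler proof of these results, namely Theorems 3.6, 3.7, 4.4 and 4.5 of~\cite{Gir12} (all theorem numbers refer to arXiv versions). The original treats the two problems separately. There is a reason for this: a union of safety controllers is safe, while a union of reachability controllers may cycle forever. The difference disappears once each action carries a deadline. Both problems then have a largest solution, obtained by taking a union, and both are concretized by taking a union over related states. The comparison of the two systems reduces to one transfer lemma and one chain of inclusions, proved without induction or minimization. The safety and reachability bounds are the two projections of that chain. We use no external result, and the systems may be infinite and non-deterministic.

The theorems and the concretization formulas are Girard's, and our transfer lemma is his argument for safety with a deadline carried along. Several other works compare optimal costs across an abstraction. Mazo and Tabuada~\cite[Lemma 3.4, Theorem 3.6]{MT11} compare optimal entry times at related states and use the comparison in both directions, as we do with certificates. Reissig and Rungger~\cite[Theorem V.2]{RR19} compare value functions for general costs. Egidio, Alves Lima and Jungers~\cite[Theorem 1]{EAJ22}, extending~\cite{LJB20}, transfer Lyapunov-like functions by minimizing over related states. We return to these proofs at the end of Section~\ref{sec:reach}.

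Our tools are classical. Deadlines are ranking functions in the sense of Floyd~\cite{Flo67}. Bernet, Janin and Walukiewicz~\cite{BJW02} use counters to reduce parity games to safety games and so obtain permissive strategies. Building a largest solution as a union is the Knaster--Tarski argument~\cite{Tar55}, and transporting invariants along simulations is standard in verification~\cite{LGS95}. What we add is the observation that, in this form, a single argument proves all four theorems.

\section{Preliminaries}

We work in the setting of~\cite{Gir12}. Let $\N=\{0,1,\dots\}$ and $\Nb=\N\cup\{\infty\}$, with $\infty+1=\infty$ and $\min\emptyset=\infty$. For a set-valued map $F$ and a set $X$, we write $F(X)=\bigcup_{x\in X}F(x)$.

\begin{definition}
A \emph{transition system} $T=(Q,L,\delta,O,H)$ has states $Q$, actions $L$, successor sets $\delta(q,l)\subseteq Q$ and an output map $H:Q\to O$. The actions \emph{enabled} at $q$ form the set $\Enab(q)=\{l\in L\mid\delta(q,l)\neq\emptyset\}$, and $T$ is \emph{non-blocking} if this set is never empty. A \emph{controller} is a map $\St:Q\to2^L$ with $\St(q)\subseteq\Enab(q)$ for all $q$. A \emph{trajectory} of length $N\in\N$ of the controlled system $T_\St$ is a sequence $(q_0,l_0),\dots,(q_{N-1},l_{N-1}),q_N$ with $l_k\in\St(q_k)$ and $q_{k+1}\in\delta(q_k,l_k)$ for $0\le k<N$.
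\end{definition}

The condition $\St(q)\subseteq\Enab(q)$ is called well-definedness in~\cite{Gir12}. Here it is part of the meaning of ``controller'', in conclusions as well as in hypotheses.

\begin{definition}
Let $T_i=(Q_i,L,\delta_i,O,H_i)$, $i=1,2$, where $O$ carries a metric $d$, and let $\eps\ge0$. We call $R\subseteq Q_1\times Q_2$ an \emph{$\eps$-approximate bisimulation relation} if, whenever $(q_1,q_2)\in R$,
\begin{itemize}
\item $d(H_1(q_1),H_2(q_2))\le\eps$;
\item for every $l\in L$, each state of $\delta_1(q_1,l)$ is related to some state of $\delta_2(q_2,l)$, and conversely.
\end{itemize}
We write $T_1\sim_\eps T_2$ if, moreover, $R$ relates every state of either system to some state of the other.
\end{definition}

Throughout the paper, $T_1\sim_\eps T_2$ with relation $R$, and $R(q_1)=\{q_2\mid(q_1,q_2)\in R\}$. We think of $T_2$ as the abstraction, but the definition is symmetric. By its second item, related states have the same enabled actions.

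\begin{definition}
The \emph{contraction} and the \emph{expansion} of $O'\subseteq O$ by $\varphi\ge0$ are
\begin{align*}
C_\varphi(O')&=\{o\in O\mid \text{every $o'\in O$ with $d(o,o')\le\varphi$ lies in $O'$}\},\\
E_\varphi(O')&=\{o\in O\mid \text{some $o'\in O$ with $d(o,o')\le\varphi$ lies in $O'$}\}.
\end{align*}
A \emph{specification} is a pair $A=(A_s,A_t)$ of a safe set $A_s\subseteq O$ and a target set $A_t\subseteq A_s$. Contraction, expansion and inclusion of specifications are taken componentwise.
\end{definition}

To a specification $A$ we associate the five specifications
$$
A^{-2}=C_{2\eps}(A),\quad A^{-1}=C_\eps(A),\quad A^0=A,\quad A^1=E_\eps(A),\quad A^2=E_{2\eps}(A).
$$
They satisfy
\begin{equation}\label{eq:ladder}
E_\eps(A^{j-1})\subseteq A^j,\qquad j=-1,0,1,2.
\end{equation}
This holds by definition for $j=0,1$ and by the triangle inequality for $j=-1,2$.

\section{Certificates and Approximate Bisimulation}

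We begin with the object common to both problems. A pair $(l,n)$ below is an action $l$ with a \emph{deadline} $n$, the number of steps left for reaching the target.

\begin{definition}
A \emph{certificate} for $T$ and $A$ is a map $\K:Q\to2^{L\times\Nb}$ such that, for all $q\in Q$ and $(l,n)\in\K(q)$,
\begin{itemize}
\item[(C1)] $l\in\Enab(q)$ and $H(q)\in A_s$;
\item[(C2)] if $H(q)\notin A_t$, then for every $q'\in\delta(q,l)$ the set $\K(q')$ contains a pair $(l',n')$ with $n'+1\le n$.
\end{itemize}
\end{definition}

A pair that satisfies these conditions still satisfies them when $\K$ is enlarged. Hence the pointwise union of all certificates for $T$ and $A$ is a certificate. We call it the \emph{maximal certificate}.

\begin{lemma}\label{lem:transfer}
Let $A,B$ be specifications with $E_\eps(A)\subseteq B$. If $\K$ is a certificate for $T_2$ and $A$, then $\K\circ R:q_1\mapsto\K(R(q_1))$ is a certificate for $T_1$ and $B$.
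\end{lemma}

\begin{proof}
Let $(q_1,q_2)\in R$ and $(l,n)\in\K(q_2)$. Then $l$ is enabled at $q_2$, hence at $q_1$, and $H_1(q_1)\in E_\eps(A_s)\subseteq B_s$. Suppose $H_1(q_1)\notin B_t$. Then $H_2(q_2)\notin A_t$, because $E_\eps(A_t)\subseteq B_t$. Each $q_1'\in\delta_1(q_1,l)$ is related to some $q_2'\in\delta_2(q_2,l)$, and (C2) for $\K$ provides the required pair in $\K(q_2')\subseteq\K(R(q_1'))$.
\end{proof}

\begin{theorem}\label{th:chain}
Let $T_1\sim_\eps T_2$, let $A$ be a specification, and let $\K_i^j$ be the maximal certificate for $T_i$ and $A^j$. Then, for all $q_1\in Q_1$,
\begin{equation}\label{eq:chain}
\K_1^{-2}(q_1)\subseteq\K_2^{-1}(R(q_1))\subseteq\K_1^{0}(q_1)\subseteq\K_2^{1}(R(q_1))\subseteq\K_1^{2}(q_1).
\end{equation}
\end{theorem}

\begin{proof}
Let $(q_1,q_2)\in R$ and $-1\le j\le2$. By~\eqref{eq:ladder}, Lemma~\ref{lem:transfer} and maximality, $\K_2^{j-1}(q_2)\subseteq\K_1^j(q_1)$. By symmetry, $\K_1^{j-1}(q_1)\subseteq\K_2^j(q_2)$. Thus~\eqref{eq:chain} holds with $q_2$ in place of $R(q_1)$. Take the union over $q_2$ in the non-empty set $R(q_1)$.
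\end{proof}

It remains to interpret~\eqref{eq:chain}. For $X\subseteq L\times\Nb$, let
$$
\act X=\{l\mid\exists n,\ (l,n)\in X\},\qquad \dl X=\min\{n\mid\exists l,\ (l,n)\in X\}
$$
be its set of actions and its least deadline. The map $\act$ preserves inclusions and unions. The map $\dl$ turns $\subseteq$ into $\ge$ and unions into minima.

\section{Controllers for Safety Specifications}

\subsection{Problem Formulation}

Let $O_s\subseteq O$ be the set in which the output has to stay.

\begin{definition}
A controller $\St$ is a \emph{safety controller} for $O_s$ if every trajectory of $T_\St$ with $\St(q_0)\neq\emptyset$ has all its outputs in $O_s$ and ends in a state $q_N$ with $\St(q_N)\neq\emptyset$. We write $\St\preceq\St'$ if $\St(q)\subseteq\St'(q)$ for all $q$. The \emph{maximal safety controller} is the greatest safety controller in this order.
\end{definition}

Safety corresponds to an empty target. Note that the empty set is unchanged by contraction and expansion.

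\begin{lemma}\label{lem:safe}
The safety controllers for $O_s$ are exactly the maps $\act\K:q\mapsto\act\K(q)$, where $\K$ is a certificate for $(O_s,\emptyset)$. In particular, the maximal safety controller exists and equals $\act\K^*$, where $\K^*$ is the maximal certificate.
\end{lemma}

\begin{proof}
Let $\K$ be a certificate. By (C1), $\act\K$ is a controller and $H(q)\in O_s$ whenever $\K(q)\neq\emptyset$. By (C2), the property $\K(q)\neq\emptyset$ is preserved along controlled transitions. So $\act\K$ is a safety controller. Conversely, if $\St$ is a safety controller, its trajectories of length $0$ and $1$ show that $q\mapsto\St(q)\times\{\infty\}$ is a certificate.
\end{proof}

\subsection{Abstraction-based Synthesis}

The \emph{concretization} of a safety controller $\St_2$ for $T_2$ is the map $\St_2\circ R:q_1\mapsto\St_2(R(q_1))$. We first prove that it is correct, then estimate its distance to maximality.

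\begin{theorem}[{\cite[Theorem 3.6]{Gir12}}]
Let $T_1\sim_\eps T_2$. If $\St_2$ is a safety controller for $T_2$ and $C_\eps(O_s)$, then $\St_2\circ R$ is a safety controller for $T_1$ and $O_s$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:safe}, $\St_2=\act\K$ for a certificate $\K$ for $(C_\eps(O_s),\emptyset)$. Then $\St_2\circ R=\act(\K\circ R)$, and Lemmas~\ref{lem:transfer} and~\ref{lem:safe} apply.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.7]{Gir12}}]\label{th:safebounds}
Let $T_1\sim_\eps T_2$. Let $\St_1$ and $\St_{1,E_{2\eps}}$ be the concretizations of the maximal safety controllers of $T_2$ for $C_\eps(O_s)$ and $E_\eps(O_s)$, respectively. Let $\St^*_{1,C_{2\eps}}$, $\St_1^*$ and $\St^*_{1,E_{2\eps}}$ be the maximal safety controllers of $T_1$ for $C_{2\eps}(O_s)$, $O_s$ and $E_{2\eps}(O_s)$. Then
$$
\St^*_{1,C_{2\eps}}\preceq\St_1\preceq\St_1^*\preceq\St_{1,E_{2\eps}}\preceq\St^*_{1,E_{2\eps}}.
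$$
\end{theorem}

\begin{proof}
Apply $\act$ to~\eqref{eq:chain} with $A=(O_s,\emptyset)$. By Lemma~\ref{lem:safe}, the five terms become the values of these five controllers at $q_1$.
\end{proof}

\section{Controllers for Reachability Specifications}\label{sec:reach}

\subsection{Problem Formulation}

As in~\cite[Section 4]{Gir12}, the systems in this section are non-blocking and the controllers satisfy $\St(q)\neq\emptyset$ for all $q$. A controlled system therefore has trajectories of every length from every state.

\begin{definition}
A trajectory \emph{succeeds} for $A$ if it contains a state $q_k$ with $H(q_k)\in A_t$ and $H(q_0),\dots,H(q_k)\in A_s$. The \emph{entry time} $J(T_\St,A,q)$ is the least $N\in\N$ such that all trajectories of $T_\St$ of length $N$ from $q$ succeed, or $\infty$ if there is no such $N$. A controller is \emph{time-optimal} if it minimizes the entry time at all states simultaneously. Its entry time is then denoted $J^*(T,A,q)$.
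\end{definition}

We pass between controllers and certificates as follows. A controller $\St$ \emph{follows} a certificate $\K$ if
$$
\St(q)\times\{\dl\K(q)\}\subseteq\K(q)\quad\text{whenever }\dl\K(q)<\infty.
$$
Every certificate is followed by some controller: allow the actions of least deadline where that deadline is finite, and all enabled actions elsewhere. In the other direction, for a controller $\St$ and a specification $A$, put
$$
\K_\St(q)=
\begin{cases}
\St(q)\times\{J(T_\St,A,q)\}&\text{if }J(T_\St,A,q)<\infty,\\
\emptyset&\text{otherwise.}
\end{cases}
$$

\begin{lemma}\label{lem:reach}
Fix a non-blocking system $T$ and a specification $A$.
\begin{itemize}
\item[(i)] If $\St$ follows a certificate $\K$, then $J(T_\St,A,q)\le\dl\K(q)$ for all $q$.
\item[(ii)] For every controller $\St$, the map $\K_\St$ is a certificate.
\item[(iii)] A time-optimal controller exists, and $J^*(T,A,q)=\dl\K^*(q)$, where $\K^*$ is the maximal certificate.
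\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $N=\dl\K(q)<\infty$ and consider a trajectory of length $N$ from $q$. Until the target is met, $\dl\K$ drops by at least one at each step, by (C2), so the outputs stay in $A_s$, by (C1). A state carrying a pair $(l,0)$ has its output in $A_t$, since otherwise $l$ would have a successor and (C2) would require $n'+1\le0$. Hence the trajectory succeeds.

(ii) Let $N=J(T_\St,A,q)<\infty$. Some trajectory of length $N$ starts at $q$, and it succeeds. So $H(q)\in A_s$, which gives (C1), and $N\ge1$ unless $H(q)\in A_t$. Suppose $H(q)\notin A_t$, and let $l\in\St(q)$ and $q'\in\delta(q,l)$. A trajectory of length $N-1$ from $q'$ succeeds when prefixed with $(q,l)$. As $H(q)\notin A_t$, it also succeeds without the prefix. Thus $J(T_\St,A,q')\le N-1$, and (C2) follows since $\St(q')\neq\emptyset$.

(iii) Let $\St^*$ follow $\K^*$. By (i) and (ii), every controller $\St$ satisfies
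$$
J(T_{\St^*},A,q)\le\dl\K^*(q)\le\dl\K_\St(q)=J(T_\St,A,q).
$$
So $\St^*$ is time-optimal, and the choice $\St=\St^*$ gives the equality.
\end{proof}

\begin{remark}
The deadlines are what makes unions harmless. Suppose that at each of two safe states, one action leads to the target and another leads to the other state. Going to the target from one state and crossing over from the other is a successful controller. There are two such controllers, and their union can cross over forever. In the union of their certificates, going to the target has deadline $1$ and crossing over has deadline $2$, so a controller that follows it goes to the target.
\end{remark}

\subsection{Abstraction-based Synthesis}

Let $\St_2$ be a controller for $T_2$. For each $q_1\in Q_1$, let $\sigma(q_1)$ be any minimizer of $J(T_{2,\St_2},A,\cdot)$ on $R(q_1)$. One exists because $R(q_1)\neq\emptyset$ and $\Nb$ is well-ordered. We call $\St_1=\St_2\circ\sigma$ a \emph{concretization of $\St_2$ for $A$}. It is a controller for $T_1$, since related states have the same enabled actions. The case $A=C_\eps(B)$ of the next result is~\cite[Theorem 4.4]{Gir12}.

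\begin{theorem}\label{th:reach}
Let $T_1\sim_\eps T_2$ be non-blocking and let $E_\eps(A)\subseteq B$. Let $\St_2$ be any controller for $T_2$, and let $\St_1$ be a concretization of $\St_2$ for $A$. Then, for all $q_1\in Q_1$,
$$
J(T_{1,\St_1},B,q_1)\le\min_{q_2\in R(q_1)}J(T_{2,\St_2},A,q_2).
$$
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:reach}(ii) and~\ref{lem:transfer}, $\K=\K_{\St_2}\circ R$ is a certificate for $T_1$ and $B$. The right-hand side is $\dl\K(q_1)$. It is attained at $\sigma(q_1)$, and $\K_{\St_2}(\sigma(q_1))\subseteq\K(q_1)$, so $\St_1$ follows $\K$. Apply Lemma~\ref{lem:reach}(i).
\end{proof}

\begin{theorem}[{\cite[Theorem 4.5]{Gir12}}]\label{th:reachbounds}
Let $T_1\sim_\eps T_2$ be non-blocking and let $A=(O_s,O_t)$ be a specification. Take any time-optimal controllers of $T_2$ for $C_\eps(A)$ and for $E_\eps(A)$, and let $\St_1$ and $\St_{1,E_{2\eps}}$ be concretizations of them for these respective specifications. Then, for all $q_1\in Q_1$,
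\begin{align*}
J^*(T_1,E_{2\eps}(A),q_1)&\le J(T_{1,\St_{1,E_{2\eps}}},E_{2\eps}(A),q_1)\le J^*(T_1,A,q_1)\\
&\le J(T_{1,\St_1},A,q_1)\le J^*(T_1,C_{2\eps}(A),q_1).
\end{align*}
\end{theorem}

\begin{proof}
Apply $\dl$ to~\eqref{eq:chain}. By Lemma~\ref{lem:reach}(iii),
\begin{align*}
J^*(T_1,A^2,q_1)&\le\min_{q_2\in R(q_1)}J^*(T_2,A^1,q_2)\le J^*(T_1,A^0,q_1)\\
&\le\min_{q_2\in R(q_1)}J^*(T_2,A^{-1},q_2)\le J^*(T_1,A^{-2},q_1).
\end{align*}
By the definition of $J^*$ and Theorem~\ref{th:reach}, which applies by~\eqref{eq:ladder}, the entry time of $\St_{1,E_{2\eps}}$ for $A^2$ lies between the first and second terms. Likewise, that of $\St_1$ for $A^0$ lies between the third and fourth.
\end{proof}

We can now say what has been saved. In~\cite{Gir12}, transitions of the two systems are matched once for safety and again, inside an induction, for reachability. The two estimates then have separate proofs, which construct five auxiliary controllers in all. The recursion for the entry time and the existence of maximal and time-optimal controllers are quoted from the literature. Here, transitions are matched only in Lemma~\ref{lem:transfer}, both estimates come from~\eqref{eq:chain}, and nothing is quoted. The only arguments about trajectories are in Lemmas~\ref{lem:safe} and~\ref{lem:reach}, which unfold the definitions for a single system.

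One could also shorten the original proof of Theorem~\ref{th:reachbounds} by citing a general comparison of optimal costs, but that moves work into the cited result. The comparison in~\cite{MT11} uses feedback composition with a dynamic controller and matches maximal behaviors. The one in~\cite{RR19} rests on characterizing the value function as the maximal fixed point of a dynamic programming operator. The transfer theorem of~\cite{EAJ22} is elementary and is the closest to Lemma~\ref{lem:transfer}. It carries a minimum through a Bellman inequality, a step we avoid by keeping all the deadlines, and it would still need a counterpart of Lemma~\ref{lem:reach}. These results allow more general relations or costs than ours. However, their conclusions concern numerical costs, so the inclusions between sets of actions in Theorem~\ref{th:safebounds} would need a further argument.

\section{Conclusion}

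We derived the correctness theorems and the two-sided estimates of~\cite{Gir12}, under their original assumptions, from one fact: the image of a certificate under an $\eps$-approximate bisimulation relation is a certificate for the specification expanded by $\eps$. The actions of a maximal certificate with empty target form the maximal safety controller. For a non-blocking system, the least deadlines of a maximal certificate are the optimal entry times. The controllers themselves are those of~\cite{Gir12}, so the application to switched systems given there is unchanged.

\end{document}
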